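# Privacy-Preserving Discovery of Correlation Blocks via the Switching Lemma

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance-score mechanism of Johnson and Shmatikov returns, with high probability, an answer that is exactly correct for a database differing from the real one in a few patients. For their query that locates the longest block of correlated SNPs, they replace the distances with lower bounds built from minima and maxima, and they suggest looking for better approximations. We ask whether any efficient mechanism can keep the original guarantee.

Approximating the distance cannot work: it is NP-hard to tell whether one patient or a constant fraction of all patients must change. Nevertheless, the guarantee can be met up to logarithmic factors by a mechanism that computes no distances. Its privacy follows from a new composition theorem. If any number of $\epsilon_0$-private mechanisms feed a circuit of size $s$ and constant depth $d$, then the output bit is $(O(\epsilon_0\log^{d-1}s\,\log(1/\delta)),\delta)$-private, and this bound is tight. As a result, the first $k$ blocks can be released in polynomial time so that they are exactly correct after $\tilde O(\sqrt k/\epsilon)$ patients are changed. This is optimal up to logarithmic factors.

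**Keywords:** differential privacy, composition, correlation blocks, switching lemma

## 1. INTRODUCTION

A genome-wide association study examines $m$ SNPs in $n\ll m$ patients. Noise that protects every statistic of such a study overwhelms the statistics themselves. Johnson and Shmatikov [14] therefore let the analyst ask questions with short answers, such as where the longest correlation block lies. Their *distance-score mechanism* weights each answer by the number of patients who must be replaced to make it correct.

This mechanism has a strong guarantee. Whatever the data, the block it reports is likely to be the true longest block of a database within $O(\log m/\epsilon)$ replacements. The efficient mechanism LocBlock of [14], however, runs on lower bounds for the distances. We ask whether LocBlock, or any polynomial-time mechanism, has a comparable guarantee.

**Our contributions.** We show that:

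1. The distance score for this query is NP-hard to approximate within a factor $\Omega(n)$, and LocBlock can report a block that is $\Omega(n)$ replacements from being correct.
2. A different polynomial-time, $\epsilon$-private mechanism needs only $O(\log^4(m/\epsilon)/\epsilon)$ replacements.
3. Under $(\epsilon,\delta)$-privacy, $\tilde O(\sqrt k/\epsilon)$ replacements suffice for the first $k$ blocks, and no mechanism does substantially better.

The mechanism adds independent noise to all $\Theta(m^2)$ statistics and runs the non-private algorithm. The optimal general composition theorem [8, 15] would require noise of order $m/\epsilon$. We prove that polylogarithmic noise suffices for **every** query with a short answer that can be written with a constant number of layers of AND and OR. For one-bit queries we determine the required noise up to a constant factor at each depth.

## 2. PRIVACY-PRESERVING BLOCK DISCOVERY

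**Combining conditions.** The longest block is determined by many threshold conditions on allele frequencies and correlations. LocBlock bounds the distance to a conjunction by the largest distance to its parts, and the distance to a disjunction by the smallest.

**The challenge of borderline SNPs.** These rules ignore conflicts between the parts. When a SNP passes the frequency threshold, it may break a block that spans it, and it may also become the end of a new block. Each rival of a candidate block can thus be easy to eliminate even though they cannot all be eliminated together.

Random noise settles each borderline condition once and for all, so no conflict arises. The difficulty moves to the privacy proof, because the noisy table as a whole is far from private.

## 3. TECHNICAL PRELIMINARIES

A database $D$ has $n$ rows in $\{0,1\}^m$, with $m\ge3$. Disease status plays no role here. The distance between databases is the number of rows in which they differ, and *neighbors* are at distance 1. The notation $\tilde O$ hides powers of $\log(m/\delta)$.

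**Correlation blocks.** We use the correlation coefficient $r$ and the thresholds of [14]. A SNP is *common* if its minor-allele frequency (MAF) exceeds $\tau=0.225$, and *rare* otherwise. To exclude ties, assume that $\tau n$ is not an integer. Two SNPs are *linked* if $r^2>1/2$.

DEFINITION 1 ([14]). *A segment $(g,h)$, $g\le h$, is* valid *if $g$ and $h$ are common and each is linked to every other common SNP of the segment.*

We call the pairs that this definition requires to be linked the *spine* of the segment.

**Differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\epsilon$-private if this holds with $\delta=0$. We take $\epsilon\le1$ and $\delta\le1/2$.

If $z(D)$ has sensitivity at most 1, the *Laplace test* "$z(D)+Lap(1/\epsilon_0)>0$" is $\epsilon_0$-private [7].

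**Circuits.** Circuits have AND and OR gates of unbounded fan-in. Negations are free, and size is the number of wires. A *$p$-restriction* independently leaves each variable *live* with probability $p$ and otherwise fixes it to a uniform value. We use the following extension of Håstad's switching lemma [11].

FACT 1 (Rossman [20]; Harsha, Molli, and Shankar [10]). *For every $d$ there is a constant $C_d\ge1$ with the following property. Let $f$ have a circuit of depth at most $d$ and size at most $s$, where $s\ge3$, and put $\lambda=C_d\ln^{d-1}s$. For every $p$ and every integer $L\ge1$, the probability that $f$ has decision-tree depth at least $L$ after a $p$-restriction is at most $(p\lambda)^L$.*

## 4. BLOCK QUERIES

Order the segments by decreasing length, breaking ties from the left. The greedy algorithm of [14] repeatedly takes the first valid segment that is disjoint from those already taken. Let $\mathsf{Blocks}_k(D)$ list its first $k\le m$ choices, padded with $\bot$ if necessary. Then $\mathsf{Blocks}_1$ is the longest block, and $\mathsf{Blocks}_m$ is the whole block structure. Our positive results also hold if the candidates are limited to any public list of segments, as with the arguments $B$ and $S$ in [14].

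For a query $f$, let $\mathrm{dist}(D,y)$ be the distance from $D$ to the nearest $D'$ with $f(D')=y$.

DEFINITION 2. *A mechanism $\mathcal M$ has* radius $t$ *for $f$ if $\Pr[\mathrm{dist}(D,\mathcal M(D))\le t]\ge2/3$ for every $D$.*

The distance-score mechanism gives the correct answer weight at least 1 and each other answer $y$ weight $e^{-\epsilon\,\mathrm{dist}(D,y)/2}$. On a range $R$ it therefore has radius $2\ln(3|R|)/\epsilon$.

The two roles of a borderline SNP are enough to encode satisfiability. All proofs are in the appendix.

THEOREM 1. *There is a constant $c>0$ such that, for $\mathsf{Blocks}_1$, it is NP-hard to distinguish $\mathrm{dist}(D,y)=1$ from $\mathrm{dist}(D,y)>cn$.*

The same construction misleads the lower bounds used in [14].

THEOREM 2. *There are databases with $m$ arbitrarily large and $n\ge m$ on which* LocBlock *returns a block $y$ with $\mathrm{dist}(D,y)>cn$ with probability $1-O(1/m)$.*

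## 5. CIRCUIT MECHANISM

Let $\mathcal M_1,\dots,\mathcal M_N$ be $\epsilon_0$-private mechanisms with independent coins and arbitrary ranges. Let $F$ map their outputs to a finite set $R$. We call $F$ a *$(d,s)$-query* if each event $\{F=y\}$ has a circuit of depth at most $d$ and size at most $s$, in which every input is a predicate of the output of a single $\mathcal M_j$. The *circuit mechanism* publishes $F(\mathcal M_1(D),\dots,\mathcal M_N(D))$ and nothing else.

For two fixed neighbors, each $\mathcal M_j$ behaves like a slightly biased coin. Such a coin is usually fair and occasionally more strongly biased. The fair coins form a random restriction, after which the answer is determined by a few of the remaining coins. Only those few incur a privacy cost.

THEOREM 3. *Let $F$ be a $(d,s)$-query, let $\delta>0$, and put $\lambda=C_d\ln^{d-1}s$ and $L=\lceil\ln(2|R|/\delta)\rceil$. The circuit mechanism is $(\epsilon,\delta)$-private whenever*

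$$\epsilon_0\le\frac{\epsilon}{9\lambda\sqrt{L\ln(2/\delta)}}.\tag{1}$$

The circuits appear only in the analysis, so $F$ may be evaluated by any program.

**Using the mechanism for exploration.** The curator can draw one noisy table, keep it secret, and answer $k$ adaptively chosen yes/no questions about it, each of depth $d$ and size $s$. Once the analyst's coins are fixed, each possible transcript is a conjunction of $k$ such circuits or their negations. The transcript is thus a $(d+1,k(s+1))$-query with $|R|=2^k$. By Theorem 3, noise of scale

$$O\!\left(\epsilon^{-1}\ln^d(ks)\sqrt{(k+\ln(1/\delta))\ln(1/\delta)}\right)$$

protects the whole interaction. All answers agree with the same table, although each question may involve every entry.

## 6. QUERY MECHANISMS

For SNPs $i\neq j$, viewed as 0/1 variables on the rows, define the *margins*

$$z_i=n(\mathrm{MAF}_i-\tau),\qquad z_{ij}=\frac n{30}\left(\frac{|\mathrm{cov}_{ij}|}{\sqrt{v_iv_j}}-\frac1{\sqrt2}\right),\qquad v_i=\max(\mathrm{var}_i,0.16).$$

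If both MAFs are at least 0.2, the first fraction in the parentheses equals $|r_{ij}|$.

One replacement changes $\mathrm{cov}_{ij}$ by at most $3/n$ and $(v_iv_j)^{-1/2}$ by at most $40/n$. These two quantities are bounded in absolute value by $1/4$ and $6.25$, so their product changes by less than $30/n$. Every margin therefore has sensitivity at most 1.

> **Algorithm 1** NoisyBlocks$(\epsilon,\delta,D,k)$
>
> 1. Set $\epsilon_0$ to the right side of (1), with $d$, $s$, and $R$ as below.
> 2. Label each SNP $i$ common if the Laplace test on $z_i$ succeeds.
> 3. Label each pair $\{i,j\}$ linked if the Laplace test on $z_{ij}$ succeeds.
> 4. Return the first $k$ greedy blocks under these labels.

Validity of a segment is an AND of $O(m)$ clauses, each involving at most two labels. A possible output occurs exactly when its blocks are valid and all segments that the greedy algorithm would have preferred are invalid. Step 4 is therefore a $(3,O(m^3))$-query with $|R|\le(m^2+1)^k$, and Theorem 3 applies.

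For $k=1$ we can remove $\delta$ in the standard way. With probability 0.1, PureBlock returns a uniform element of $R$. Otherwise it runs NoisyBlocks with $\delta=\epsilon/(10|R|)$. The uniform part absorbs the additive term for each output, since $0.9\delta\le(e^\epsilon-1)\cdot0.1/|R|$. This proves the following.

THEOREM 4. NoisyBlocks *is $(\epsilon,\delta)$-private, and* PureBlock *is $\epsilon$-private.*

Beyond computing the correlations and running the greedy algorithm, both mechanisms need only $O(m^2)$ random draws.

## 7. UTILITY

### 7.1 Location of blocks

Call a labeling *$t$-faithful* if it agrees with the sign of every margin of absolute value greater than $t$. By a union bound over the Laplace variables, the labels in Algorithm 1 are $t$-faithful with probability at least 0.9, for $t=\ln(10m^2)/\epsilon_0$.

This does not yet bound the radius. Correlations constrain one another, so there may be no nearby database with these labels. It suffices, however, to strengthen the spines of the chosen blocks while weakening all other borderline pairs. One set of replacement patients can do both.

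LEMMA 1. *There is a constant $C$ such that, if $t\ge\ln m$ and $Ct\le n$, the greedy sequence of blocks under any $t$-faithful labeling of $D$ is the greedy sequence of some database within distance $Ct$ of $D$.*

Substituting the value of $t$ gives our guarantee.

THEOREM 5. *Whenever the respective bound is at most $n$,* NoisyBlocks *has radius*

$$O\!\left(\epsilon^{-1}\ln^3m\,\sqrt{(k\ln m+\ln(1/\delta))\ln(1/\delta)}\right)$$

*for $\mathsf{Blocks}_k$, and* PureBlock *has radius $O(\epsilon^{-1}\ln^4(m/\epsilon))$ for $\mathsf{Blocks}_1$.*

Thus an answer at small distance can be sampled privately and efficiently, even though recognizing such answers is NP-hard.

### 7.2 Number of blocks released

Each block can reveal on which side of the threshold one allele frequency lies. Fingerprinting then shows that the factor $\sqrt k$ is necessary, regardless of running time.

THEOREM 6. *Let $n$ and $k$ be sufficiently large, $m\ge3k$, and $\delta\le\epsilon/k$. If an $(\epsilon,\delta)$-private mechanism has radius $t$ for $\mathsf{Blocks}_k$, then $t=\Omega(\min\{n,\epsilon^{-1}\sqrt{k/\ln k}\})$.*

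### 7.3 Circuit mechanism

Each lower layer of a circuit can magnify privacy loss by a factor of order $\ln s$, and the top gate by a factor of order $\ln(1/\delta)$.

THEOREM 7. *Let $d\ge1$, $\epsilon_0\le1$, and $0<\delta\le\min(\epsilon^2,e^{-13})$, and let $W\ge\max(55,\ln(1/\delta))$ be an integer. There is a circuit of depth $d$ and size at most $dW^{d+1}$ on independent $\epsilon_0$-private Laplace tests whose output bit is $(\epsilon,\delta)$-private only if*

$$\epsilon_0\le\frac{12\,\epsilon}{(\frac14\ln W)^{d-1}\ln(1/\delta)}.$$

For $|R|=2$, this matches (1) up to a factor depending only on $d$.

## 8. RELATED WORK

The block query and the distance score are due to Johnson and Shmatikov [14]. Yu and Ji [23] study the score for association tests on single SNPs. Asi and Duchi [3] analyze the closely related inverse sensitivity mechanism and approximations to it, and Hopkins et al. [12] obtain efficient scores for estimation problems from convex relaxations. Theorem 1 rules out approximating the distance for blocks. Linder et al. [16] give mechanisms for arbitrary real-valued functions, which in general use superpolynomially many evaluations.

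General composition costs a factor of order $\sqrt N$ [8, 15]. Publishing all the statistics first, by any method, requires error $\tilde\Omega(\min\{n,\sqrt m\})$ in the counts [4]. Better bounds are known for particular ways of combining private results: noisy maximum and sparse vector [7], one-shot top-$k$ selection [19], selection from private candidates [17], and target charging [5]. These are sharper on their own tasks. We know of no earlier result of this kind for arbitrary constant-depth circuits.

The closest antecedent of Theorem 3 is the *coin problem* in circuit complexity. Constant-depth circuits have small advantage in distinguishing slightly biased coins [1, 6, 21], and we take from Cohen, Ganor, and Raz [6] the view of a small bias as a random restriction of a larger one. A bound on advantage gives only $(0,\delta)$-privacy with $\delta$ of order $\epsilon_0\lambda$. Theorem 3 controls likelihood ratios, with logarithmic dependence on $1/\delta$ and square-root dependence on the length of the answer.

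The reduction of private mechanisms to coins is from [15], and related mixture arguments appear in amplification by shuffling [9]. The circuit in Theorem 7 adapts the amplifiers of [2, 18]. The failure in Theorem 2 is analogous to a hazard in three-valued logic [13].

## 9. CONCLUSION

For correlation blocks, the distance score cannot be approximated efficiently unless P = NP, yet its radius can be achieved efficiently up to logarithmic factors. The reason is that shallow circuits amplify privacy, which applies well beyond genetics.

Our guarantees are asymptotic. The constants are large, and we do not claim an improvement at present study sizes. Lemma 1 is proved for $r^2$ with the thresholds of [14]. For other measures with low-sensitivity margins, we obtain privacy and faithful labels only. It remains open whether an efficient mechanism for the longest block can have radius $O(\log m/\epsilon)$.

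## APPENDIX

### A. Proofs of Theorems 1 and 2

**Layout.** Take a 3-CNF formula with variables $x_1,\dots,x_v$ and clauses $c_1,\dots,c_w$, and let $a=w+2v+1$. Write $[j]$ for a run of $j$ all-zero SNPs. The *gadget* is the following sequence of SNPs:

$$c_1\cdots c_w\;\;p_vx_v\cdots p_1x_1\;\;[2a]\;\;o\;\;[2a]\;\;\bar x_1q_1\cdots\bar x_vq_v\;\;e.$$

It is followed by the *target* $y$, a segment of length $4a$ with an all-zero interior. The two ends of $y$ will be common, and linked only to each other.

All named gadget SNPs other than the literals will be common. All pairs of named gadget SNPs will be linked, except for

$$\{x_i,q_i\},\quad\{\bar x_i,p_i\},\quad\{o,p_i\},\quad\{o,q_i\},\quad\{\ell,c_j\}\text{ for each literal }\ell\text{ of }c_j.\tag{2}$$

Assume these properties for now. The target is valid, and any other valid segment with distinct ends lies in the gadget. If its ends are not on opposite sides of $o$, its length is at most $3a+1<4a$.

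Otherwise its length exceeds $4a$, and it contains $o$, so neither end is a $p_i$ or a $q_i$. A valid segment starting at $x_i$ must stop before $q_i$, and one ending at $\bar x_i$ must start after $p_i$. Two kinds of segment remain:

- $(x_i,\bar x_i)$, which is valid exactly when both literals are common;
- $(c_j,e)$, which is valid exactly when no literal of $c_j$ is common.

Hence $y$ is the longest block if and only if the common literals are consistent and satisfy every clause.

**Rows.** The pairs in (2) are the edges of five forests of stars. The first consists of the first two types of pair, with the literals as centers. The second is the star centered at $o$. The other three, one for each position in a clause, join each literal to the clauses having it in that position. In each forest, treat any other named SNP as a center without leaves. Neither $o$ nor any literal is ever a leaf.

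Draw a row as follows. With probability 0.715, give all named gadget SNPs the same Bernoulli$(9/40)$ bit. Otherwise choose one of the five forests uniformly. For each of its stars draw $U$ uniformly from $\{1,\dots,40\}$, pairwise independently. Set the center to $\mathbf 1[U\le9]$ and the leaves to $\mathbf 1[U>31]$.

In every component of this mixture, every named SNP has frequency $9/40=\tau$. Correlations therefore average over the components. A pair outside (2) has correlation 0 or 1 in each forest, so $r\ge0.715$. A pair in (2) has correlation $-9/31$ in at least one forest and 0 in the rest, so

$$0<r\le0.715-0.285\cdot\tfrac{9}{155}<0.70.$$

The threshold $1/\sqrt2$ lies strictly between 0.70 and 0.715.

Now mix in, with a small constant rational weight, rows in which the named non-literals are 1 and the literals share one Bernoulli$(9/40)$ bit. The non-literals become common by a constant margin, the literals keep frequency $\tau$, and the correlations keep a constant margin. Give both ends of the target one independent fair bit.

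Linear pairwise independent families over $\mathbb F_8$ and $\mathbb F_5$ realize this distribution on a uniform sample space of polynomial size. List its rows, repeat the list as needed, and append one all-zero row to obtain $D$. Each literal has count $\tau(n-1)$, so it is rare but would become common with one more carrier. In particular, $\tau n$ is not an integer. For an absolute $c>0$ and $n\ge1/c$, all the assumed properties hold in every database within distance $cn$ of $D$, and the all-zero SNPs stay rare.

In $D$ itself, $(c_1,e)$ is valid, so $y$ is not the answer. If the formula is satisfiable, writing the true literals into the last row makes $y$ the answer. Otherwise $\mathrm{dist}(D,y)>cn$. This proves Theorem 1. ∎

For Theorem 2, fix an unsatisfiable formula. Append $\Theta(m)$ targets with pairwise independent bits, and repeat rows until $n\ge m$. Every answer within distance $cn$ is one of the $v+w=O(1)$ long segments above.

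In $D$, each segment longer than $4a$ is either invalid or can be invalidated by making one literal common. In the notation of [14, §6.3], it has $d^5\le1$, hence $d^7\le1$ and score at most 0. Each target has $d^7=0$ and $d^6=1$, hence score $-1$. LocBlock therefore returns one of the $O(1)$ long segments with probability $O(e^{\epsilon/2}/m)$. ∎

### B. Proof of Theorem 3

Fix an ordered pair of neighbors $D,D'$.

**Reduction to coins.** Let $P_j,P'_j$ be the laws of $\mathcal M_j(D),\mathcal M_j(D')$, and let $\eta=\epsilon_0/2$. Privacy gives $|P_j-P_j'|\le\tanh(\epsilon_0/2)(P_j+P_j')\le\eta(P_j+P'_j)$. Hence

$$A_j^\pm=\frac{P_j+P_j'}2\pm\frac{P_j-P_j'}{2\eta}$$

are probability measures. Draw $a_j^+\sim A_j^+$, $a_j^-\sim A_j^-$, and a sign $\xi_j$, all independently. Then $a_j^{\xi_j}$ has law $P_j$ if $\mathbb E\xi_j=\eta$, and law $P_j'$ if $\mathbb E\xi_j=-\eta$.

Once the $a_j^\pm$ are fixed, any predicate of the $j$th output is a constant or a literal in $\xi_j$. Each event $\{F=y\}$ then has a circuit of depth at most $d$ and size at most $s$ in the variables $\xi$.

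**Restriction.** Put $p=1/(e\lambda)$ and $\theta=\eta/p$. By (1),

$$\theta\le\frac{\epsilon}{6\sqrt{L\ln(2/\delta)}}\le\frac16.\tag{3}$$

Generate $\xi$ by applying a $p$-restriction and then drawing the live signs independently, with mean $\theta$ for $D$ and mean $-\theta$ for $D'$. Call these two product measures $Q_+$ and $Q_-$.

Let $\omega$ consist of the restriction and all the $a_j^\pm$. Its law is the same for both databases. Call $\omega$ *good* if every event $\{F=y\}$ has a decision tree of depth at most $L$ on the live signs. By Fact 1, $\omega$ fails to be good with probability at most $|R|e^{-L}\le\delta/2$.

**Privacy loss.** Fix a good $\omega$. The accepting leaves of the $|R|$ trees partition the live cube into subcubes $K$. Each fixes $\ell(K)\le L$ signs and determines $F$. If $S(K)$ is the sum of the signs fixed by $K$, then

$$\ln\frac{Q_+(K)}{Q_-(K)}=S(K)\ln\frac{1+\theta}{1-\theta},\qquad 0\le\ln\frac{1+\theta}{1-\theta}\le3\theta.$$

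The partition need not come from a single decision tree, but $S$ still concentrates. For $u>0$, let $\varphi=\mathbb E e^{u\xi}$, where $\xi$ is one sign of mean $\theta$. Then $1\le\varphi\le e^{u\theta+u^2/2}$. The number $Q_+(K)e^{uS(K)}\varphi^{-\ell(K)}$ is the probability of $K$ under the product measure in which every sign is tilted by $e^{u\xi}$. These numbers sum to 1, so

$$\sum_KQ_+(K)e^{uS(K)}\le\varphi^L\le e^{L(u\theta+u^2/2)}.$$

By Markov's inequality, $S(K)\le L\theta+\sqrt{2L\ln(2/\delta)}$ except with $Q_+$-probability $\delta/2$. In that case (3) bounds the privacy loss by

$$3L\theta^2+3\theta\sqrt{2L\ln(2/\delta)}\le\frac{\epsilon}{12}+\frac\epsilon{\sqrt2}<\epsilon.$$

Thus $Q_+(F\in E)\le e^\epsilon Q_-(F\in E)+\delta/2$ for every $E\subseteq R$. Averaging over $\omega$ adds at most another $\delta/2$. ∎

### C. Proof of Lemma 1

Let $T=\lceil At\rceil$ and $\gamma=T/n$. We choose the constant $A$ large, and then $C$ large enough that $T\le Ct$ and $\gamma$ is small. Constants in $O(\cdot)$ depend on neither choice.

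Faithfulness implies that a mislabeled MAF is within $\gamma/A$ of $\tau$. So every SNP labeled common has MAF at least 0.22. For a mislabeled pair of such SNPs, $|r|$ is within $30\gamma/A$ of $1/\sqrt2$.

**Replacement patients.** Code alleles as $\pm1$. In each chosen block $(g,h)$, recode the SNPs labeled common so that they correlate positively with $g$. They then also correlate positively with $h$. Indeed, spine pairs have $|r|>0.7$, so $r_{hi}<0$ would give the standardized combination $g-h-i$ the negative variance $3-2r_{gh}-2r_{gi}+2r_{hi}$.

Define a distribution $Q$ on rows:

- Each chosen block draws an independent fair sign and gives it to its ends.
- Every other SNP of that block that is labeled common receives this sign times an independent sign of mean 0.775.
- Any remaining SNP labeled common receives an independent fair sign.
- Each SNP labeled rare receives its major allele.

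Under $Q$, spine pairs of chosen blocks have correlation $\kappa\ge0.775$. All other pairs of SNPs labeled common have $|\kappa|\le0.775^2<0.601$.

Replace $T$ uniformly chosen rows of $D$ by independent samples from $Q$. Apply Hoeffding's inequality to the removed rows and to the added rows, with a union bound over the $O(m^2)$ first and second moments. For some outcome $D'$, all these moments are within

$$O(\sqrt{T\ln m}/n)=O(\gamma/\sqrt A)$$

of those of the mixture $(1-\gamma)D+\gamma Q$.

**Frequencies.** In the mixture, a SNP labeled common has MAF at least $\tau+0.275\gamma-\gamma/A$. A SNP labeled rare has MAF at most $\tau-0.225\gamma+\gamma/A$. For large $A$, all frequency labels are therefore correct in $D'$.

**Correlations.** Take two SNPs labeled common, with means $u,v$ in $D$. Then $|u|,|v|\le0.56$. Negating one of them if necessary, assume that $r\ge0$. Spine pairs need no negation. Put

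$$a=1-uv,\qquad b=|u-v|,\qquad S=\sqrt{(1-u^2)(1-v^2)}=\sqrt{a^2-b^2}.$$

The mean of their product is $w=uv+rS$. Mixing replaces $(u,v,w)$ by $((1-\gamma)u,(1-\gamma)v,(1-\gamma)w+\gamma\kappa)$. Differentiating the correlation at $\gamma=0$ gives

$$\dot r=\frac{\kappa-\kappa^*}{S},\qquad\kappa^*=\frac{ra}S(1+uv)-uv.$$

Suppose that $0.705\le r\le0.71$. Since $S\le a$,

$$\kappa^*\ge0.705-0.295\cdot0.56^2>0.612.$$

For an upper bound, note that the two SNPs disagree on at least a $b/2$ fraction of the rows. So $w\le1-b$, that is, $rS\le a-b$. It follows that

$$\frac ba\le\frac{1-r^2}{1+r^2}<0.337,\qquad\frac{ra}S\le\frac{1+r^2}2<0.7521.$$

Since $a\le1.3136$, we have $uv\ge-b^2/4>-0.05$. Hence $\kappa^*<0.7521+0.2479\cdot0.05<0.765$.

As $S\le1$, spine pairs in this range have $\dot r\ge0.01$, and all other pairs in this range have $\dot r\le-0.01$. The correlation in $D'$ is

$$r+\gamma\dot r+O(\gamma^2+\gamma/\sqrt A).$$

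For large $A$ and small $\gamma$, the drift $0.01\gamma$ exceeds the error term plus $30\gamma/A$. So spine pairs end up linked, and pairs labeled unlinked end up unlinked.

If instead $r\notin[0.705,0.71]$, the label is already correct, and a change of $O(\gamma)$ leaves it correct.

**Greedy sequence.** Every chosen block is valid in $D'$, and every segment valid in $D'$ is valid under the labels. By induction on its steps, the greedy algorithm makes the same choices in both cases. ∎

### D. Proof of Theorem 6

We use the following consequence of Tardos's fingerprinting code [22], due to Bun, Ullman, and Vadhan [4]. *There is $c_1>0$ such that, for large $k$ and $2\le\nu\le c_1\sqrt{k/\ln k}$, no $(1,3/k)$-private mechanism on $\nu\times k$ binary matrices can, on every input, return with probability at least $2/3$ a word that agrees with all constant columns.*

Let $c_2$ be a small constant. Take the largest even $\nu\le\min(c_1\sqrt{k/\ln k},c_2n)$. Put $b=\min(\lfloor1/\epsilon\rfloor,\lfloor c_2n/\nu\rfloor)$ and $u=\nu b/2$. Then $u=\Omega(\min\{n,\epsilon^{-1}\sqrt{k/\ln k}\})$.

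Given a matrix, reserve disjoint sets of patients $A_0,A_1,V$ with $|A_0|=|A_1|=\lfloor n/4\rfloor$ and $|V|=2u$. Assign $b$ patients of $V$ to each matrix row. Column $j$ determines the $j$th triple of consecutive SNPs:

- The first two are the indicator of $A_{j\bmod2}$.
- The third is 1 on a fixed set of $\lfloor\tau n\rfloor-u$ members of $A_{j\bmod2}$, copies column $j$ on $V$, and is 0 elsewhere.

All further SNPs are zero.

Consider any database at distance less than $u$ from this one. Up to errors of $O(c_2+1/n)$, pairs within a triple have $r^2\ge27/31$, and pairs in adjacent triples have $r^2\le1/9$. The first two SNPs of each triple are common. A valid segment therefore cannot extend into the next triple.

The first $k$ blocks thus consist of one block from each triple. That block has length 3 if the third SNP is common, and length 2 otherwise. An all-one column forces length 3, and an all-zero column forces length 2.

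A mechanism of radius less than $u$ would therefore recover all constant columns with probability at least $2/3$. By group privacy it would be $(b\epsilon,be^{b\epsilon}\delta)$-private, and so $(1,3/k)$-private, as a function of the matrix. This is a contradiction. ∎

### E. Proof of Theorem 7

Let $q\in(0,1)$ solve $(1-q)^W=q$. Since $(1-W^{-1/2})^W\le W^{-1/2}$, we have $q\le W^{-1/2}$. Thus $\ell=\ln(1/q)\ge\frac12\ln W\ge2$.

Fix neighbors $D,D'$, and consider bits that equal 1 with probability $q$ on $D$. Call such a bit *$a$-high* if its probability on $D'$ is at least $qe^a$, and *$a$-low* if it is at most $qe^{-a}$. A Laplace test with $z\le0$ succeeds with probability $\frac12e^{\epsilon_0z}$. Since $qe<1/2$, suitably shifted counts give both $\epsilon_0$-high and $\epsilon_0$-low tests.

For $0<a\le1$, Bernoulli's inequality gives

$$(1-qe^a)^W\le q^{e^a}\le qe^{-\ell a},\qquad(1-qe^{-a})^W\ge q^{e^{-a}}\ge qe^{\ell a/2}.$$

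The NOR of $W$ independent $a$-high bits is therefore $(\ell a/2)$-low, and the same holds with high and low exchanged. With the appropriate kind of test at the leaves, a $W$-ary NOR tree of depth $d-1$ is $a$-low for $a=\min\{1,\epsilon_0(\ell/2)^{d-1}\}$.

Take the NOR of $W'$ independent such trees, where $W'$ is the least integer with $P=(1-q)^{W'}\le\sqrt\delta$. Then $P\ge\sqrt\delta/2$ and $W'\le W^2$, which gives the stated size. The output is 1 with probability $P$ on $D$. On $D'$ this probability is at least

$$P^{e^{-a}}\ge P^{1-a/2}\ge P\delta^{-a/4}.$$

Privacy requires $\delta^{-a/4}\le e^\epsilon+2\sqrt\delta\le e^{3\epsilon}$, so $a\ln(1/\delta)\le12\epsilon$. Since $\ln(1/\delta)\ge13$, this forces $a<1$. Hence $a=\epsilon_0(\ell/2)^{d-1}$, and the bound follows. ∎
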